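# Sectorial Lyapunov inequalities with a relative margin cost polylogarithmically many Lyapunov equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $L$ coupled Lyapunov inequalities of order $m$, together with a nominal system. We assume that some solution certifies a nominal damping ratio of at least $1/\Lambda$, bounds every system by $\Lambda$ times the nominal dissipation, and has a relative margin $\epsilon$. We give a deterministic potential reduction method that then finds a strictly feasible point in $O(\Lambda^{11}\ell^{10}/\epsilon^2)$ iterations. Here $\ell$ is *logarithmic* in $m$, $L$, $\Lambda/\epsilon$, the condition number of the solution and the ratio of the fastest to the slowest time scale. Each search direction is obtained from two Lyapunov equations and a matrix sign function.

For fixed $\Lambda$ and $\epsilon$, the number of exact arithmetic operations is $Lm^\omega$ times a power of $\ell$, where $\omega$ is a matrix multiplication exponent. Up to logarithms this is the cost of $L$ Lyapunov *equations*. The parallel depth is polynomial in $\ell$. Under analogous assumptions the method handles bounded-real Riccati inequalities and a positive trace objective. In discrete time no damping or boundedness assumption is needed: we approximate within $1+\epsilon$ the best common contraction factor over quadratic norms of a given condition number.

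**Key words:** Lyapunov inequalities, potential reduction, quadratic stability, matrix geometric mean, sectorial matrices.

## 1 Introduction

### 1.1 Motivation

Vandenberghe and Boyd [22] asked how much more it costs to solve $L$ coupled Lyapunov inequalities than $L$ Lyapunov equations, which take $O(m^3L)$ operations. They proved a bound of $O(m^{5.5}L^{1.5})$ and observed about $O(m^4L^{1.5})$ in experiments. They also observed that the number of iterations hardly depended on the dimension, and that a single Lyapunov equation made an effective preconditioner.

A Lyapunov equation is no more expensive when its solution is badly conditioned or its matrix is stiff. A method for inequalities that is to compete with it must therefore be nearly insensitive to the dimension, the conditioning and the stiffness, all at once. We give such a method for well-damped problems with a relative margin.

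### 1.2 A typical problem

Given $m\times m$ matrices $A_1,\dots,A_L$, we seek $P>0$ with

$$A_k^TP+PA_k<0,\qquad k=1,\dots,L. \tag{1}$$

Let $A_0$ be a nominal matrix, for example the average of the $A_k$. Choose the unit of time so that $\|A_k\|\le1$ for $k=0,\dots,L$. Write $H_k(P)=-\frac12(A_k^TP+PA_k)$.

**Theorem 1** *Let $\kappa,\Lambda\ge1$ and $0<\epsilon\le1$ be given. Suppose there is a $P^\star>0$ such that, with $H^\star=H_0(P^\star)$,*

$$H^\star\ge I,\qquad \|P^\star\|\le\kappa, \tag{2}$$

$$\|(H^\star)^{-1/2}P^\star A_k(H^\star)^{-1/2}\|\le\Lambda,\qquad k=0,\dots,L, \tag{3}$$

$$H_k(P^\star)\ge\epsilon H^\star,\qquad k=1,\dots,L. \tag{4}$$

*Let $\ell=\log(100Lm\kappa\Lambda/\epsilon)$. Then a solution of (1) can be computed in $O(\Lambda^{11}\ell^{10}/\epsilon^2)$ iterations. Each takes $O(\ell Lm^\omega)$ arithmetic operations, or parallel time $O(\ell^3)$ on polynomially many processors.*

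The hypotheses have simple meanings.

– The number $\kappa$ bounds both the condition number of $P^\star$ and the ratio of time scales. It enters only through its logarithm.

– For $k=0$, (3) is the usual sector condition [5]: $P^\star$ certifies a damping ratio of at least $1/\Lambda$. For $k\ge1$, it says that each system is bounded by the nominal dissipation, as in the Lax–Milgram lemma.

– Condition (4) is a quadratic stability margin [3]. For $\epsilon<1$, the nonstrict inequalities still hold when the polytope is dilated about $A_0$ by the factor $1/(1-\epsilon)$.

Conditions (3) and (4) are invariant under changes of coordinates and of the unit of time, and they do not limit stiffness. For example, let $A_k=-V^{-1}K_kV$, where $V$ is unknown and the $K_k$ are finite element matrices of uniformly elliptic operators. A multiple of $V^TV$ satisfies (3) and (4) with constants independent of $V$ and of the mesh.

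For fixed $\Lambda$ and $\epsilon$, the ratio of the cost of inequalities to the cost of equations is thus a power of $\ell$. The ratio estimated in [22] was $m\sqrt L$. In exchange, our bound is polynomial in $1/\epsilon$, whereas interior-point bounds are logarithmic in the accuracy and need no assumption like (3).

### 1.3 A brief historical overview

Reference [3] surveys the control problems that lead to (1). General semidefinite solvers have become faster since [22]; see [10, 11, 20]. They treat the entries of $P$ as $m(m+1)/2$ unrelated unknowns, and we know of no bound below $m^4$ that they give for (1). For fixed $L$, the bound of [10] is about $m^{4.5}+m^{2\omega}$. Solvers for Kalman–Yakubovich–Popov constraints [8] reduce the cost of a Newton step, but not the number of steps. Euclidean gradient methods [15] have cheap steps, but their rate depends polynomially on the scaling of the problem. Methods with a logarithmic dependence on scaling are known for linear programs with nonnegative data [23].

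The convexity of matrix scaling problems in exponential coordinates goes back at least to [17]. Geodesic methods were developed in [21, 1, 4], and applied to optimal preconditioning in [7]. Their analyses use Frobenius-type objectives or the Riemannian metric, in which the distance from $I$ to $P^\star$ can be of order $\sqrt m\log\kappa$.

We borrow several ideas. Lyapunov preconditioning and the use of inexact directions come from [22]. The outer loop is a method of centers [2]. Steepest descent in a maximum norm, combined with a preconditioner for that norm, comes from the maximum flow algorithms of [13, 18]. Lemma 1 below is a standard consequence of the properties of operator means [14]. Lemma 2 adapts Kato's resolvent estimates for fractional powers [12].

Our contribution is a descent theorem that links these ideas. Every point that is not yet centered admits an improvement that is short *relative to its own dissipation matrix*, up to powers of $\Lambda$ and $\ell$. Steepest descent in this sense reduces to Lyapunov equations.

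### 1.4 Outline

Section 2 describes a structured problem, the potential function and the algorithm. Sections 3 and 4 treat the search direction and the step length. Section 5 applies the method to Lyapunov and Riccati inequalities. The longer proofs are in the appendix.

### 1.5 Notation

– All matrices are real. Inequalities between symmetric matrices are in the semidefinite order, and $\|\cdot\|$ is the spectral norm.

– $\operatorname{sym}M=(M+M^T)/2$, and $\oplus$ denotes the direct sum.

– For $H>0$, we write $|x|_H=(x^THx)^{1/2}$ and $\|M\|_H=\|H^{-1/2}MH^{-1/2}\|$. Thus $\|M\|_H$ is the least $c$ with $|y^TMx|\le c|x|_H|y|_H$ for all $x,y$. It is unchanged when one congruence is applied to both $M$ and $H$. If $H\le cH'$, then $\|M\|_{H'}\le c\|M\|_H$.

– $P\#_tQ=P^{1/2}(P^{-1/2}QP^{-1/2})^tP^{1/2}$ is the geometric mean. For $0\le t\le1$ it is monotone in both arguments and commutes with invertible congruences [14]. It also commutes with direct sums, and $(aP)\#_t(bQ)=a^{1-t}b^t(P\#_tQ)$.

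– $\omega>2$ is any number such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. The classical value is 3, and the recent preprint [16] allows any $\omega>9/4$. We count exact arithmetic operations, comparisons and square roots.

## 2 Algorithm: general formulation

### 2.1 Structured formulation

Fix a pattern of diagonal blocks, each labeled by an index in $\{1,\dots,r\}$. Let $\mathcal S$ be the space of symmetric block-diagonal $n\times n$ matrices whose blocks with label $j$ all equal one free matrix $P_j$. Given an $n\times n$ matrix $A$, the problem is

$$\text{find }P\in\mathcal S\text{ with }P>0,\quad \operatorname{sym}(PA)>0. \tag{5}$$

We are also given a block-diagonal *reference matrix* $N$ with the same pattern. For each $j$, one block of $N$ with label $j$ is called $N_j$. Every other block with that label equals either $N_j$ or a positive multiple of $I$.

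We take $\|A\|,\|N\|\le1$. Dividing both matrices by a constant only rescales $\kappa$ in the following assumption.

**Assumption 1** *There is a $P^\star\in\mathcal S$ such that, with $H^\star=\operatorname{sym}(P^\star N)$,*

$$0<P^\star\le\kappa I,\qquad H^\star\ge I,\qquad \|P^\star N\|_{H^\star}\le\Lambda,\qquad\|P^\star A\|_{H^\star}\le\Lambda,\qquad \operatorname{sym}(P^\star A)\ge\epsilon H^\star .$$

The numbers $\kappa,\Lambda\ge1$ and $\epsilon\in(0,1]$ are inputs to the algorithm. From now on $\ell=\lceil\log(100n\kappa\Lambda/\epsilon)\rceil$.

**Theorem 2** *The algorithm of section 2.4 stops after $O(\Lambda^{11}\ell^{10}/\epsilon^2)$ iterations. It either solves (5) or correctly reports that Assumption 1 is false. If every $N_j$ is a positive multiple of $I$, the bound is $O(\Lambda^5\ell^5/\epsilon^2)$.*

*If $A$ is block diagonal with blocks of orders $n_k$, each covering whole blocks of the pattern, an iteration takes $O(\ell\sum_kn_k^\omega)$ operations, or parallel time $O(\ell^3)$.*

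### 2.2 A path of problems

We deform a trivial problem into (5) using two parameters, $s\in[0,3]$ and $\mu\in[0,1]$. Put $A_s=A+sI$ and $N_s=N+sI$, and consider four pairs $(G,F)$:

$$\Big(N_s,\frac{N_s}{\Lambda}\Big),\qquad\Big(N_s,\frac{A_s}{\Lambda}\Big),\qquad\Big(N_s,\big(s+\tfrac1\kappa\big)I\Big),\qquad\Big(A_s+\mu N_s,\frac{\mu+\epsilon}{\Lambda}N_s\Big). \tag{7}$$

With each pair we associate the two matrices

$$\operatorname{sym}(PG)\oplus\operatorname{sym}(PG),\qquad\begin{bmatrix}0&PF\\F^TP&0\end{bmatrix}.$$

Let $S(P)$ be the direct sum of the four matrices of the first kind, followed by $I\oplus P$. Let $T(P)$ be the direct sum of the four matrices of the second kind, followed by $(P/\kappa)\oplus I$. Both are affine in $P$ and have order $d=10n$.

When $S(P)>0$, define $\lambda(P)=\|T(P)\|_{S(P)}$. A bound on $\lambda(P)$ will always include the assertion $S(P)>0$. Explicitly, $\lambda(P)$ is the largest of $\|P\|/\kappa$, $\|P^{-1}\|$ and the four numbers $\|PF\|_{\operatorname{sym}(PG)}$.

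Write

$$H=\operatorname{sym}(PN_s),\qquad H'=\operatorname{sym}(P(A_s+\mu N_s)).$$

If $\lambda(P)\le\lambda$, then

$$\frac I\lambda\le P\le\lambda\kappa I,\qquad \big(s+\tfrac1\kappa\big)P\le\lambda H,\qquad\|PN_s\|_H,\ \|PA_s\|_H\le\lambda\Lambda,\qquad H\le\frac{\lambda\Lambda}{\mu+\epsilon}H'. \tag{8}$$

If $s=\mu=0$ and $S(P)>0$, then $P$ solves (5).

We start at $s=3$, $\mu=1$. With $\theta=1/(100\Lambda)$, the parameters are updated by

$$s:=\max\{0,\,s-\theta(s+1/\kappa)\}\ \text{ if }s>0,\qquad \mu:=\max\{0,\,\mu-\theta(\mu+\epsilon)\}\ \text{ otherwise.} \tag{9}$$

After $O(\Lambda\ell)$ updates both are zero.

**Theorem 3** *(a) At the initial parameters, $\lambda(I)\le2$.*

*(b) Under Assumption 1, $\lambda(P^\star)\le1$ for all $s$ and $\mu$.*

*(c) If $\lambda(P)\le5/2$ before an update (9), then $\lambda(P)\le3$ after it.*

The proof is in section A.1.

### 2.3 Potential function

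Let $p$ be the least even integer with $p\ge25\ell^2$. With $W=S(P)^{-1}T(P)$, define

$$\phi(P)=\frac1p\log\mathbf{Tr}\,W^p .$$

The eigenvalues of $W$ are real and $d\le e^\ell$, so

$$\lambda(P)\le e^{\phi(P)}\le d^{1/p}\lambda(P)\le1.01\,\lambda(P). \tag{10}$$

Let $\dot S$ and $\dot T$ be the derivatives of $S$ and $T$ in a direction $X\in\mathcal S$. Then

$$D\phi(P)[X]=\frac{\mathbf{Tr}(W^{p-1}S^{-1}\dot T)-\mathbf{Tr}(W^pS^{-1}\dot S)}{\mathbf{Tr}\,W^p}. \tag{11}$$

In a stiff problem, a step that is small relative to $P$ can be very large relative to $H$. We therefore measure steps in the local norm

$$\nu(X)=\|XP^{-1}H\|_H=\|H^{-1/2}XP^{-1}H^{1/2}\|.$$

For every matrix $F$,

$$\|XF\|_H\le\nu(X)\|PF\|_H,\qquad\|X\|_P\le\nu(X),\qquad\nu(X)\le\|XN_s\|_H . \tag{12}$$

The first inequality follows from $XF=(XP^{-1}H)H^{-1}(PF)$. The second holds because $\|X\|_P$ is the spectral radius of $XP^{-1}$. For the third, write $PN_s=H^{1/2}(I+K)H^{1/2}$ with $K$ skew-symmetric. Then

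$$H^{-1/2}XP^{-1}H^{1/2}=(H^{-1/2}XN_sH^{-1/2})(I+K)^{-1},$$

and $\|(I+K)^{-1}\|\le1$.

The next theorem is the reason that the dimension disappears from the iteration count.

**Theorem 4** *Suppose Assumption 1 holds and $2\le\lambda(P)\le4$. Then $\hat P=P\#_{1/\ell}P^\star$ belongs to $\mathcal S$ and satisfies*

$$D\phi(P)[\hat P-P]\le-\frac1{25\ell},\qquad\nu(\hat P-P)\le R,$$

*where $R=400\Lambda^3\ell^2$. If every $N_j$ is a positive multiple of $I$, one can take $R=2$.*

The proof is in section A.2. The point $\hat P$ is used only in the analysis. The direction $P^\star-P$ would not serve, since its length can be of order $\kappa$.

### 2.4 Algorithm

Let $\beta=5\sqrt\ell$. If every $N_j$ is a positive multiple of $I$, take $\beta=R=2$ instead. Define

$$g=\frac1{100\ell R},\qquad\Gamma=\frac{32\Lambda^2\beta}{\epsilon},\qquad h=\frac{g}{6p\Gamma^2}.$$

**Potential reduction algorithm**

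**given** $A$, $N$, $\kappa$, $\Lambda$, $\epsilon$. Set $P=I$, $s=3$, $\mu=1$.

**repeat**

1. *Center.* While $\phi(P)>\log(5/2)$:

   a. *Search direction.* Compute $X\in\mathcal S$ with $\nu(X)\le\beta$, as in section 3.

   b. *Test.* If $D\phi(P)[X]>-g$, stop and report that Assumption 1 is false.

   c. *Step.* Set $P:=P+hX$.

2. *Advance.* Update $s$ and $\mu$ by (9).

**until** $s=\mu=0$.

An *iteration* is one pass through steps 1a–1c, or one update in step 2.

## 3 Search direction via Lyapunov equations

Throughout this section $\lambda(P)\le4$. Put $a=1/(4\kappa)$ and $b=16\sqrt\kappa$. By (8) and $\|N_s\|\le4$,

$$H\ge aP,\qquad\|P^{1/2}N_sP^{-1/2}\|\le b,\qquad b/a\le e^{2\ell}. \tag{13}$$

Let $H_j=\operatorname{sym}(P_j(N_j+sI))$ and $J_j=P_j^{-1}H_j$. The eigenvalues of $J_j$ lie in $[a,b]$. We have

$$\nu(X)=\max_j\|X_jJ_j\|_{H_j}.$$

Indeed, a block on which $N$ is a multiple of $I$ contributes only $\|X_j\|_{P_j}$, which is at most $\|X_jJ_j\|_{H_j}$ by the spectral radius argument used for (12).

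It is not obvious how to minimize a linear function over the unit ball of $\nu$. The following theorem lets us replace $X_jJ_j$ by its symmetric part.

**Theorem 5** *For symmetric $X_j$,*

$$\|\operatorname{sym}(X_jJ_j)\|_{H_j}\le\|X_jJ_j\|_{H_j}\le4\sqrt\ell\,\|\operatorname{sym}(X_jJ_j)\|_{H_j}.$$

*If $N_j$ is a multiple of $I$, the first inequality is an equality.*

The proof is in section A.3.

### 3.1 Exact directions

Let $\nabla_j$ be the gradient of $\phi$ with respect to the symmetric matrix $P_j$, as given by (11). For each $j$:

1. Solve the Lyapunov equation $\operatorname{sym}(J_jZ_j)=\nabla_j$.

2. Set $Y_j=-H_j\operatorname{sign}(Z_jH_j)$, with the convention $\operatorname{sign}0=0$.

3. Solve the Lyapunov equation $\operatorname{sym}(X_jJ_j)=Y_j$.

The operators in steps 1 and 3 are adjoint to each other, so $D\phi(P)[X]=\sum_j\mathbf{Tr}\,Z_jY_j$. Also

$$Y_j=-H_j^{1/2}\operatorname{sign}(H_j^{1/2}Z_jH_j^{1/2})H_j^{1/2},$$

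and this matrix minimizes $\mathbf{Tr}\,Z_jY$ subject to $-H_j\le Y\le H_j$. Hence $X$ minimizes $D\phi(P)[\,\cdot\,]$ over

$$\mathcal B=\{X\in\mathcal S\mid\|\operatorname{sym}(X_jJ_j)\|_{H_j}\le1\text{ for all }j\}.$$

Theorem 5 gives $\nu\le4\beta/5$ on $\mathcal B$. Under the hypotheses of Theorem 4, it also gives $(\hat P-P)/R\in\mathcal B$. In that case

$$D\phi(P)[X]\le-\frac1{25\ell R}=-4g. \tag{17}$$

### 3.2 Approximate directions

The spare constants allow us to avoid eigenvalue computations. We drop the index $j$.

For the Lyapunov equations we use Smith's doubling method [19]. Put $U=(bI-J)(bI+J)^{-1}$. The solution of $\operatorname{sym}(XJ)=Y$ is

$$X=4b\sum_{i\ge0}(U^i)^T(bI+J)^{-T}Y(bI+J)^{-1}U^i.$$

The sum of the first $q$ terms solves the same equation with right-hand side $Y-(U^q)^TYU^q$. The matrix $U$ is self-adjoint for the inner product defined by $H$, and its eigenvalues lie in $[0,1-a/b]$. Choose a power of two $q=2^{O(\ell)}$ with $(1-a/b)^q\le1/2$. Then the map $Y\mapsto(U^q)^TYU^q$ has norm at most $1/4$ with respect to $\|\cdot\|_H$.

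The truncated sum takes $O(\ell)$ matrix products. We use it in step 3 and its adjoint in step 1. The effect is to replace $\mathcal B$ by a set that contains $\frac34\mathcal B$ and is contained in $\frac54\mathcal B$.

For the sign function we use the Newton–Schulz iteration [9], $M:=(3M-M^3)/2$. It starts from $M=ZH/(\mathbf{Tr}(ZH)^2)^{1/2}$, or from $0$ if $Z=0$. The eigenvalues stay in $[-1,1]$ and keep their signs. Those of initial modulus at least $1/(4n)$ reach modulus $3/4$ within $O(\ell)$ steps. The others account for at most a quarter of the sum of the initial moduli. So $Y=-HM$ satisfies $\|Y\|_H\le1$ and attains at least half of the optimal value.

The computed direction therefore always satisfies $\nu(X)\le\beta$. Under the hypotheses of Theorem 4, it retains at least $3/8$ of the bound (17), and so it passes the test in step 1b.

The gradient (11) takes $O(\log p)$ products and one inversion of block-diagonal matrices. All matrices to be inverted are positive definite, since $(bI+J)^{-1}=(bP+H)^{-1}P$. Such an inversion reduces to matrix multiplication, and it can be done in parallel time $O(\ell^2)$ [6]. This gives the cost per iteration stated in Theorem 2.

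## 4 Step length

**Theorem 6** *If $2\le\lambda(P)\le4$, $\nu(X)\le\beta$ and $D\phi(P)[X]\le-g$, then $S(P+hX)>0$ and*

$$\phi(P+hX)\le\phi(P)-\frac{g^2}{12p\Gamma^2}.$$

The proof is in section A.4. Any line search that does at least as well can be substituted.

**Proof of Theorem 2.** By Theorem 3(a), Theorem 3(c) and (10), every centering phase begins with $\phi\le\log4$. Theorem 6 preserves this bound. Since $\phi>\log(5/2)$ implies $\lambda>2$, we have $2\le\lambda(P)\le4$ whenever a direction is computed. By section 3, the test in step 1b can then fail only if Assumption 1 is false.

A phase takes $O(p\Gamma^2/g^2)$ iterations, and there are $O(\Lambda\ell)$ phases. The total is

$$O(\Lambda^5\ell^5\beta^2R^2/\epsilon^2),$$

which gives both bounds. If the algorithm reaches $s=\mu=0$, then $\lambda(P)\le3$, so $P$ solves (5). □

## 5 Lyapunov and Riccati inequalities

### 5.1 Continuous time

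Let $\mathcal S$ consist of the matrices with $L$ copies of $P$ on the diagonal. Take

$$A=-(A_1\oplus\cdots\oplus A_L),\qquad N=-(A_0\oplus\cdots\oplus A_0).$$

Assumption 1 is then (2)–(4), and Theorem 1 follows. Each iteration solves two Lyapunov equations of order $m$, whatever the value of $L$.

### 5.2 Discrete time and optimal scaling

Here no nominal system is needed. Fix any block pattern for $P$, for example the trivial one, and define

$$\rho(P)=\max_{1\le k\le L}\|P^{1/2}A_kP^{-1/2}\|,\qquad\rho_\kappa=\min\{\rho(P)\mid I\le P\le\kappa I\},$$

where the minimum is over matrices with that pattern. For the trivial pattern, $\rho(P)$ is the contraction factor certified by a common quadratic Lyapunov function. For $L=1$ and a block pattern, it is the scaled norm used to bound the structured singular value [3].

**Theorem 7** *For arbitrary $m\times m$ matrices $A_1,\dots,A_L$, a matrix $P>0$ with the given pattern and $\rho(P)\le(1+\epsilon)\rho_\kappa$ can be computed in $O(\ell^7Lm^\omega/\epsilon^2)$ operations, where $\ell=\log(2Lm\kappa/\epsilon)$.*

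**Proof.** Let $f$ be the largest Frobenius norm of the $A_k$; we may assume $f>0$. Then $f/\sqrt{m\kappa}\le\rho_\kappa\le\rho(I)\le f$. For $\gamma\in[f/\sqrt{m\kappa},f]$, use $2L$ copies of $P$ and take

$$A=\bigoplus_{k=1}^L\begin{bmatrix}I&2A_k/\gamma\\0&I\end{bmatrix},\qquad N=I.$$

Problem (5) then says that $\rho(P)<\gamma$. If $\rho_\kappa\le(1-\epsilon)\gamma$, Assumption 1 holds with $\Lambda=3$. Normalizing $A$ and $N$ multiplies $\kappa$ by at most $1+2\sqrt{m\kappa}$.

So $O(\ell^6Lm^\omega/\epsilon^2)$ operations either produce a $P$ with $\rho(P)<\gamma$ or prove that $\rho_\kappa>(1-\epsilon)\gamma$. Bisection on $\log\gamma$ needs $O(\ell)$ such calls. Finally, replace $\epsilon$ by $\epsilon/4$. □

### 5.3 Riccati inequalities and a linear objective

Let

$$\mathcal R_k(P)=A_k^TP+PA_k+PB_kB_k^TP+C_k^TC_k,\qquad k=1,\dots,L,$$

where $B_k$ and $C_k^T$ have at most $m$ columns. Let $E\ge0$ with $\mathbf{Tr}\,E=1$. Suppose the norms of $A_0$ and of all $A_k$, $B_k$, $C_k$ are at most $\kappa$.

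**Theorem 8** *Let $\gamma>0$ be given. Suppose there is a $P^\star$ with $\kappa^{-1}I\le P^\star\le\kappa I$ and $H^\star=H_0(P^\star)\ge\kappa^{-1}I$ that satisfies (3), and also*

$$\mathcal R_k(P^\star)\le-2\epsilon H^\star\quad(k=1,\dots,L),\qquad\mathbf{Tr}\,EP^\star\le(1-\epsilon)\gamma .$$

*Then a $P>0$ with $\mathcal R_k(P)<0$ for all $k$ and $\mathbf{Tr}\,EP<\gamma$ can be computed in $O(\Lambda^{13}\ell^{11}Lm^\omega/\epsilon^2)$ operations, with $\ell$ as in Theorem 1.*

**Proof.** Introduce a scalar variable $\tau$. For the $k$th inequality use the variable $P\oplus\tau I\oplus\tau I$, the reference $(-A_0)\oplus I\oplus I$, and the block

$$\begin{bmatrix}-A_k&\sqrt2B_k&0\\0&I&0\\\sqrt2C_k&0&I\end{bmatrix}.$$

By a Schur complement, this block of (5) says that $\mathcal R_k(P/\tau)<0$.

We check Assumption 1 at $(P^\star,1)$. Put $\Omega_k=\frac12(P^\star B_kB_k^TP^\star+C_k^TC_k)$. Then $\Omega_k\le H_k(P^\star)\le\Lambda H^\star$, so the norm bounds hold with the constant $\Lambda+2\sqrt\Lambda\le3\Lambda$. The margin condition holds with $\epsilon'=\epsilon/(3\Lambda)$, because

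$$H_k(P^\star)-\epsilon'H^\star-\frac{\Omega_k}{1-\epsilon'}\ge\Big(\epsilon-\epsilon'-\frac{\epsilon'\Lambda}{1-\epsilon'}\Big)H^\star\ge0 .$$

For the objective, let $v$ stack the columns of $E^{1/2}$. Use the variable $(I_m\otimes P)\oplus\tau$, the reference $I$, and the block

$$\begin{bmatrix}I&2v/\sqrt\gamma\\0&1\end{bmatrix}.$$

Put $z=(\mathbf{Tr}\,EP/(\gamma\tau))^{1/2}$. In coordinates where the variable is the identity, this block is orthogonally similar to

$$\begin{bmatrix}1&2z\\0&1\end{bmatrix}\oplus I.$$

It therefore expresses $z<1$. At $(P^\star,1)$ it has norm bound 3 and margin at least $\epsilon/2$.

Although this block has order $m^2+1$, the pairs (7) contribute to $\mathbf{Tr}\,W^p$ only an explicit function of $z$. Its remaining contribution involves only $\tau$, $\mathbf{Tr}\,P^p$ and $\mathbf{Tr}\,P^{-p}$. So it does not increase the order of the cost of an iteration.

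Since $\gamma\ge1/\kappa$, normalizing the data and $(P^\star,1)$ replaces $\kappa$ by a polynomial in $\kappa$. Apply Theorem 2 and return $P/\tau$. □

When all $B_k=0$, the margin can be obtained by scaling. Suppose $P^\star$ minimizes $\mathbf{Tr}\,EP$ subject to $\mathcal R_k(P)\le0$. Suppose it satisfies (3), the bounds involving $\kappa$, and $H_k(P^\star)\ge H^\star/\Lambda$. Then $(1+\epsilon)P^\star$ has margin $\epsilon/(2\Lambda)$. Bisection on $\gamma$ gives a strictly feasible point with cost within a factor $1+O(\epsilon)$ of the optimum, in $(\Lambda\ell)^{O(1)}Lm^\omega/\epsilon^2$ operations.

## 6 Conclusions

### 6.1 Scope of the result

Under (2)–(4) with fixed $\Lambda$ and $\epsilon$, coupling $L$ Lyapunov inequalities costs only a polylogarithmic factor more than solving $L$ Lyapunov equations. The result does not cover all the problems of [22]. In section 5.3 the constant terms and the objective must be semidefinite. The continuous-time bound is polynomial in $\Lambda$, so it is weak for lightly damped systems, and for families whose members are stiff in unrelated directions.

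The exponents have not been optimized, and we report no numerical experiments. We have also not analyzed rounding errors.

### 6.2 Possible extensions

The bounds (3) for $k\ge1$ allow one Lyapunov operator to precondition all the others. It would be interesting to know whether a damping ratio for each system is enough by itself. We also do not know whether $1/\epsilon^2$ can be improved to $1/\epsilon$ while the other factors remain polylogarithmic.

## References

[1] Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira and A. Wigderson, "Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing", STOC (2018).

[2] S. Boyd and L. El Ghaoui, "Method of centers for minimizing generalized eigenvalues", Linear Algebra and its Applications 188/189 (1993) 63–111.

[3] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, Linear Matrix Inequalities in System and Control Theory (SIAM, 1994).

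[4] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter and A. Wigderson, "Towards a theory of non-commutative optimization", arXiv:1910.12375.

[5] M. Chilali and P. Gahinet, "$H_\infty$ design with pole placement constraints: an LMI approach", IEEE Transactions on Automatic Control 41 (1996) 358–367.

[6] L. Csanky, "Fast parallel matrix inversion algorithms", SIAM Journal on Computing 5 (1976) 618–623.

[7] M. L. Doğan, A. Ergür and E. Tsigaridas, "Optimal preconditioning is a geodesically convex optimization problem", arXiv:2512.06618.

[8] D. Gramlich, T. Holicki, C. W. Scherer and C. Ebenbauer, "A structure exploiting SDP solver for robust controller synthesis", arXiv:2304.05037.

[9] N. J. Higham, Functions of Matrices (SIAM, 2008).

[10] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, "Solving SDP faster: a robust IPM framework and efficient implementation", FOCS (2022).

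[11] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan and Z. Song, "A faster interior point method for semidefinite programming", FOCS (2020).

[12] T. Kato, "Fractional powers of dissipative operators", Journal of the Mathematical Society of Japan 13 (1961) 246–274.

[13] J. A. Kelner, Y. T. Lee, L. Orecchia and A. Sidford, "An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations", SODA (2014).

[14] F. Kubo and T. Ando, "Means of positive linear operators", Mathematische Annalen 246 (1980) 205–224.

[15] D. Liberzon and R. Tempo, "Gradient algorithms for finding common Lyapunov functions", arXiv:math/0206191.

[16] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent", preprint (2026).

[17] R. S. Sezginer and M. L. Overton, "The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices", IEEE Transactions on Automatic Control 35 (1990) 229–230.

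[18] J. Sherman, "Nearly maximum flows in nearly linear time", FOCS (2013).

[19] R. A. Smith, "Matrix equation $XA+BX=C$", SIAM Journal on Applied Mathematics 16 (1968) 198–201.

[20] Z. Song and R. Zhang, "A matrix Lee–Sidford barrier and faster semidefinite programming", arXiv:2611.30757.

[21] S. Sra and R. Hosseini, "Conic geometric optimisation on the manifold of positive definite matrices", arXiv:1312.1039.

[22] L. Vandenberghe and S. Boyd, "A primal-dual potential reduction method for problems involving matrix inequalities", Mathematical Programming 69 (1995) 205–236.

[23] N. E. Young, "Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs", arXiv:1407.3015.

## A Proofs

### A.1 Proof of Theorem 3

(a) At $P=I$, $s=3$, $\mu=1$ we have $H\ge2I$ and $H'\ge4I$. The first three matrices $F$ in (7) have norm at most 4, and the fourth has norm at most 8.

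(b) Let $x$ be a unit eigenvector of $P^\star$ with eigenvalue $\xi$. Then $1\le x^TH^\star x=\xi\,x^TNx\le\xi$. Hence $I\le P^\star\le\kappa I$.

Put $H_s^\star=H^\star+sP^\star$. For $F=A$ or $F=N$, the Cauchy–Schwarz inequality gives

$$|y^TP^\star(F+sI)x|\le\Lambda|x|_{H^\star}|y|_{H^\star}+s|x|_{P^\star}|y|_{P^\star}\le\Lambda|x|_{H_s^\star}|y|_{H_s^\star}.$$

This settles the first two pairs. The third follows from $P^\star/\kappa\le I\le H^\star$. The fourth follows from the first, together with

$$\operatorname{sym}(P^\star(A_s+\mu N_s))\ge(\mu+\epsilon)H_s^\star. \tag{19}$$

(c) We apply (8) with $\lambda=5/2$. Suppose $s$ decreases by $\delta$, so that $\mu=1$. Then

$$\delta P\le\theta\lambda H\le\frac{\theta\lambda^2\Lambda}{1+\epsilon}H'.$$

For the first three pairs, $PG$ and $PF$ change by at most $\theta\lambda$ in the norm $\|\cdot\|_H$. For the fourth, they change by $2\delta P$ and $(1+\epsilon)\delta P/\Lambda$. Both changes are at most $2\theta\lambda^2\Lambda=1/8$ in the norm $\|\cdot\|_{H'}$.

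Suppose instead that $\mu$ decreases by $\delta\le\theta(\mu+\epsilon)$. Then $H'$ decreases by $\delta H\le\theta\lambda\Lambda H'$. The corresponding $PF$ changes by at most $\theta\lambda$ in the norm $\|\cdot\|_{H'}$.

In both cases $S$ and $T$ change by at most $1/8$ in the norm $\|\cdot\|_S$. The new value of $\lambda(P)$ is at most $(5/2+1/8)/(7/8)=3$. □

### A.2 Proof of Theorem 4

**Lemma 1** *Let $P,Q>0$, $0\le t\le1$ and $P_t=P\#_tQ$. Suppose $\operatorname{sym}(PG)>0$ and $\operatorname{sym}(QG)>0$.*

*(a) If $\operatorname{sym}(QG)\ge\delta\operatorname{sym}(PG)$ with $\delta>0$, then $\operatorname{sym}(P_tG)\ge\delta^t\operatorname{sym}(PG)$.*

*(b) If $\|PF\|_{\operatorname{sym}(PG)}\le\lambda_0$ and $\|QF\|_{\operatorname{sym}(QG)}\le\lambda_1$ with $\lambda_0,\lambda_1>0$, then*

$$\|P_tF\|_{\operatorname{sym}(P_tG)}\le\lambda_0^{1-t}\lambda_1^t .$$

**Proof.** For any matrix $M$, the inequality $\operatorname{sym}(PM)\ge0$ holds if and only if $e^{-uM^T}Pe^{-uM}\le P$ for all $u\ge0$. The geometric mean is monotone and commutes with congruences. Hence

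$$\operatorname{sym}(PM)\ge0\ \text{ and }\ \operatorname{sym}(QM)\ge0\quad\Longrightarrow\quad\operatorname{sym}((P\#_tQ)M)\ge0. \tag{20}$$

For (a), let $D=\operatorname{sym}(PG)$ and $M=\begin{bmatrix}G&0\\2D^{1/2}&I\end{bmatrix}$. For $c>0$, a Schur complement shows that $\operatorname{sym}((V\oplus cI)M)\ge0$ is equivalent to $\operatorname{sym}(VG)\ge cD$. Apply (20) to $P\oplus I$ and $Q\oplus\delta I$.

For (b), let $M=\begin{bmatrix}G&2F\\0&G\end{bmatrix}$. Then

$$\operatorname{sym}((V\oplus c^2V)M)=\begin{bmatrix}\operatorname{sym}(VG)&VF\\F^TV&c^2\operatorname{sym}(VG)\end{bmatrix}.$$

When $\operatorname{sym}(VG)>0$, this matrix is positive semidefinite exactly when $\|VF\|_{\operatorname{sym}(VG)}\le c$. By (a), $\operatorname{sym}(P_tG)>0$. Apply (20) to $P\oplus\lambda_0^2P$ and $Q\oplus\lambda_1^2Q$. □

The next lemma shows that a Lyapunov matrix of moderate size cannot have a large dissipation, however stiff the system is.

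**Lemma 2** *Let $H=\operatorname{sym}M\ge aI$ with $a>0$, and let $\|M\|\le b$ and $\|M\|_H\le\Lambda$. If $Q>0$ and $\hat H=\operatorname{sym}(QM)\ge0$, then*

$$\hat H\le\|Q\|\,\Lambda^2\Big(2+\tfrac12\log\frac ba\Big)^2H .$$

**Proof.** Fix $x$ with $|x|_H=1$. For $u>0$ and every $y$, we have $\|(M+uI)y\|^2\ge\|My\|^2+u^2\|y\|^2$. Therefore

$$\|(M+uI)^{-1}\|\le1/u,\qquad\|M(M+uI)^{-1}\|\le1 .$$

Let $w_u=M(M+uI)^{-1}x$. Multiplying $(M+uI)w_u=Mx$ by $w_u^T$ gives

$$|w_u|_H^2+u\|w_u\|^2\le\Lambda|w_u|_H\le|w_u|_H^2+\Lambda^2/4 .$$

Hence $\|w_u\|\le\Lambda/(2\sqrt u)$.

The derivative of $u(M+uI)^{-1}$ with respect to $u$ is $M(M+uI)^{-2}$. It follows that

$$x=a(M+aI)^{-1}x+\int_a^b(M+uI)^{-1}w_u\,du+w_b .$$

Since $\hat H\ge0$, the function $|\cdot|_{\hat H}$ is a seminorm. It satisfies $|y|_{\hat H}^2\le\|Q\|\,\|y\|\,\|My\|$. We bound $\|y\|\,\|My\|$ for the three terms.

– For $y=a(M+aI)^{-1}x$, we have $\|y\|\le\|x\|\le1/\sqrt a$ and $My=aw_a$. The product is at most $\Lambda/2$.

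– For $y=(M+uI)^{-1}w_u$, the product is at most $\|w_u\|^2/u\le\Lambda^2/(4u^2)$.

– For $y=w_b$, the product is at most $b\|w_b\|^2\le\Lambda^2/4$.

The triangle inequality now gives

$$|x|_{\hat H}\le\|Q\|^{1/2}\Big(\sqrt{\Lambda/2}+\frac\Lambda2\log\frac ba+\frac\Lambda2\Big).$$

The result follows because $\Lambda\ge1$. □

**Proof of Theorem 4.** The geometric mean acts blockwise, so $\hat P\in\mathcal S$. Write $\lambda=\lambda(P)$, and let $S,T$ and $\hat S,\hat T$ be the values at $P$ and at $\hat P$.

*Size of $\hat P$.* By (8), $P/(4\kappa)\le P^\star\le4\kappa P$. Since $4\kappa\le e^\ell$,

$$P/e\le\hat P\le eP. \tag{21}$$

Every $G$ in (7) has norm at most 8, and both $P$ and $\hat P$ have norm at most $4\kappa$. Thus $S,\hat S\le32\kappa I$. By (19) and $H^\star\ge I$, we have $S(P^\star)\ge\epsilon I\ge e^{-\ell}S$. By (8), $S\ge\epsilon I/(64\kappa\Lambda)$. Lemma 1(a), (21) and these bounds give

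$$S/e\le\hat S\le e^{2\ell}S. \tag{22}$$

Lemma 1(b) and Theorem 3(b) control the four pairs at $\hat P$. Monotonicity of the geometric mean controls $\|\hat P\|$ and $\|\hat P^{-1}\|$. Together they give

$$\hat\lambda:=\lambda(\hat P)\le\lambda^{1-1/\ell}\le\lambda e^{-1/(2\ell)}, \tag{23}$$

where we used $\lambda\ge2$.

*The derivative.* Apply a congruence that makes $S=I$ and $T=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Put $\Phi=\sum_i\lambda_i^p$. In (11) we have $\dot S=\hat S-S$ and $\dot T=\hat T-T$, and the contributions of $S$ and $T$ cancel. Since $|\hat T_{ii}|\le\hat\lambda\hat S_{ii}$,

$$D\phi(P)[\hat P-P]\le\frac1\Phi\sum_i|\lambda_i|^{p-1}(\hat\lambda-|\lambda_i|)\hat S_{ii}.$$

Call $i$ *active* if $|\lambda_i|\ge\lambda e^{-1/(4\ell)}$. For an inactive index,

$$\frac{\lambda|\lambda_i|^{p-1}}\Phi\le e^{-(p-1)/(4\ell)}\le e^{-6\ell}.$$

By (22) and $d\le e^\ell$, the inactive indices contribute at most $e^{-3\ell}$ to the derivative. They also make up less than one percent of $\Phi$.

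For an active index, (23) gives $\hat\lambda-|\lambda_i|\le-|\lambda_i|/(8\ell)$, and (22) gives $\hat S_{ii}\ge1/e$. Since $\ell\ge5$,

$$D\phi(P)[\hat P-P]\le-\frac{0.99}{8e\ell}+e^{-3\ell}\le-\frac1{25\ell}.$$

*The length.* Let $\hat H=\operatorname{sym}(\hat PN_s)$. Apply Lemma 2 with $M=P^{1/2}N_sP^{-1/2}$, $Q=P^{-1/2}\hat PP^{-1/2}$, and $4\Lambda$ in place of $\Lambda$. By (13) and (21),

$$\hat H\le16e\Lambda^2(\ell+2)^2H\le98\Lambda^2\ell^2H .$$

By (23), $\|\hat PN_s\|_{\hat H}\le4\Lambda$. The last inequality of (12) therefore gives

$$\nu(\hat P)\le\|\hat PN_s\|_H\le392\Lambda^3\ell^2 .$$

Since $\nu(P)=1$, we obtain $\nu(\hat P-P)\le400\Lambda^3\ell^2$.

If every $N_j$ is a positive multiple of $I$, then $\nu=\|\cdot\|_P$, and (21) gives $\nu(\hat P-P)\le e-1$. □

### A.3 Proof of Theorem 5

Only the upper bound needs proof. By a congruence we may assume $P_j=I$. We drop the index, so that $J=H$ and $aI\le H\le bI$.

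Write $\operatorname{sym}(XH)=H^{1/2}YH^{1/2}$. Solving this Lyapunov equation for $X$ gives

$$H^{-1/2}XH^{1/2}=2\int_0^\infty e^{-uH}\,Y\,He^{-uH}\,du .$$

For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality yields

$$|y^TH^{-1/2}XH^{1/2}x|\le2\|Y\|\left(\int_0^\infty\frac{\|e^{-uH}y\|^2}{u+1/b}\,du\right)^{1/2}\left(\int_0^\infty\Big(u+\frac1b\Big)\|He^{-uH}x\|^2\,du\right)^{1/2}.$$

Splitting the first integral at $u=1/a$ bounds it by $\log(1+b/a)+1\le4\ell$. The second is an average of $1/4+\xi/(2b)$ over the eigenvalues $\xi$ of $H$, so it is less than 1. Hence $\|XH\|_H\le4\sqrt\ell\,\|Y\|$.

If $N_j$ is a multiple of $I$, then so is $J_j$, and $X_jJ_j$ is symmetric. □

### A.4 Proof of Theorem 6

We first show that $\|\dot S\|_S\le\Gamma$ and $\|\dot T\|_S\le\Gamma$. We use (12), and (8) with $\lambda=4$.

– For the first three pairs in (7), $\|XG\|_H\le4\Lambda\beta$ and $\|XF\|_H\le4\beta$.

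– For the fourth, $\|XG\|_H\le8\Lambda\beta$ and $\|XF\|_H\le4(\mu+\epsilon)\beta$. Passing from $H$ to $H'$ multiplies these by at most $4\Lambda/(\mu+\epsilon)$.

– For the remaining blocks, $\|X\|_P\le\beta$ and $\|X/\kappa\|\le4\beta$.

Now consider $P+uX$ for $0\le u\le h$. Since $h\le1/(10\Gamma)$, we have $0.9\,S(P)\le S(P+uX)\le1.1\,S(P)$. Also $\lambda(P+uX)\ge1.9/1.1>1$.

Fix $u$, and apply a congruence that makes $S(P+uX)=I$. Then $W$ is symmetric at $u$, and $\|\dot S\|,\|\dot T\|\le\Gamma':=\Gamma/0.9$. Let $\Phi=\mathbf{Tr}\,W^p$ and $\varrho=\Phi^{1/p}$, so that $\varrho\ge\|W\|\ge1$. Differentiating $SW=T$ gives

$$W'=\dot T-\dot SW,\qquad W''=-2\dot SW' .$$

Hence $\|W'\|\le2\Gamma'\varrho$ and $\|W''\|\le4\Gamma'^2\varrho$. By Hölder's inequality for traces,

$$\begin{aligned}\Phi''&=p\,\mathbf{Tr}(W^{p-1}W'')+p\sum_{i=0}^{p-2}\mathbf{Tr}(W^iW'W^{p-2-i}W')\\&\le p\|W''\|\,\mathbf{Tr}|W|^{p-1}+p(p-1)\|W'\|^2\,\mathbf{Tr}|W|^{p-2}\\&\le4d^{2/p}p^2\Gamma'^2\Phi\ \le\ 6p^2\Gamma^2\Phi .\end{aligned}$$

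Therefore $\phi''\le\Phi''/(p\Phi)\le6p\Gamma^2$ along the whole step, and

$$\phi(P+hX)\le\phi(P)-gh+3p\Gamma^2h^2=\phi(P)-\frac{g^2}{12p\Gamma^2}.$$

□
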